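# The Travelling Salesman Problem with a Fixed Monge Cost Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which Monge functions $f$ the travelling salesman problem with distances $f(u_i,v_j)$ is tractable. We give a complete answer for continuous functions that are piecewise polynomial on a finite polygonal subdivision with rational data. Depending on an explicit geometric criterion, the problem is solvable in $O(n^3)$ arithmetic operations, or is NP-hard but solvable in pseudo-polynomial time, or is strongly NP-hard. All three cases occur. We also show that every convex function of $v_j-u_i$ on the real line, except those of Gilmore and Gomory, yields a strongly NP-hard problem. The positive results come from a fixed-parameter algorithm whose parameter depends only on the Monge matrix, so that the patching graph is unrestricted.

**Keywords:** travelling salesman problem, Monge matrix, subtour patching, pseudo-polynomial algorithm, computational complexity

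## 1. Introduction

For an $n\times n$ matrix $C=(c_{ij})$, the *travelling salesman problem* (TSP) asks for a cyclic permutation $\phi$, called a *tour*, that minimizes $F(\phi)=\sum_i c_{i\phi(i)}$. A matrix $M=(m_{ij})$ is a *Monge matrix* if

$$m_{ik}+m_{jl}\le m_{il}+m_{jk}\qquad\text{for all } i<j,\ k<l. \tag{1}$$

We study *permuted Monge matrices*, given by a pair $(M,\sigma)$ of a Monge matrix and a permutation with $c_{i\sigma(j)}=m_{ij}$.

Such matrices usually come from a cost function. A function $f$ on a product $D$ of two intervals is a *Monge function* if every rectangle $[x,x']\times[y,y']\subseteq D$ has nonnegative *mass*

$$f(x,y')+f(x',y)-f(x,y)-f(x',y').$$

In the problem TSP($f$), the function is fixed, the cities are rational points $(u_i,v_i)\in D$, and we want an optimal tour for $c_{ij}=f(u_i,v_j)$. Sorting the $u_i$ and the $v_j$ produces the pair $(M,\sigma)$. We write the coordinates over a common denominator, and let $U\ge2$ bound this denominator and the absolute values of the numerators. *Pseudo-polynomial* means polynomial in $n$ and $U$. *Strongly NP-hard* means NP-hard even when $U$ is polynomial in $n$.

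Gilmore and Gomory (1964) solved TSP($f$) for $f(x,y)=|x-y|$ and its weighted variants. The "small" matrices $\min\{u_i,v_j\}$ form another solvable case, see Gilmore et al. (1985). For product matrices, Sarvanov (1980) proved NP-hardness. Burkard, Deĭneko and Woeginger (1999) allow an arbitrary Monge matrix and restrict $\sigma$ instead. Building on work of Gaikov, they give a fast algorithm for the case that the patching graph of $\sigma$ is a multitree. We ask the complementary question: *which Monge matrices, and which Monge functions, are tractable for every $\sigma$?*

Several earlier results are related to this question. Kabadi and Baki (1999) and Baki and Kabadi (2007) give conditions under which subtour patching yields an optimal tour. Barvinok et al. (2003) solve the TSP when all travel uses a fixed number of "tunnels". Chen et al. (2024) extend the stacker crane problem, which on a line has costs $|x-y|$, to networks of fixed topology. Vairaktarakis (2003) shows that the bottleneck version of the Gilmore–Gomory problem is strongly NP-hard. We know of no earlier classification of Monge cost functions.

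Our main result, Theorem 5.1, classifies the continuous Monge functions that are piecewise polynomial on a finite polygonal subdivision with rational data. The following table lists some special cases.

| $f(x,y)$ | domain | TSP($f$) |
|---|---|---|
| $\lvert x-y\rvert+\lvert x-y-1\rvert$ | any fixed bounded rectangle | polynomial |
| $\lvert x-y\rvert+\lvert x-2y\rvert$ | $[1,100]^2$ | polynomial |
| $\lvert x-y\rvert+\lvert x-2y\rvert$ | $[0,1]^2$ or $\mathbb R^2$ | NP-hard, pseudo-polynomial |
| $\lvert x-y\rvert+\lvert x-y-1\rvert$ | $\mathbb R^2$ | strongly NP-hard |

Section 2 recalls subtour patching and introduces the *twist number* $\tau(M)$, which is zero in the Gilmore–Gomory case. Section 3 shows that the TSP on permuted Monge matrices is fixed-parameter tractable in $\tau(M)$. Section 4 contains the reduction behind all our hardness results. Section 5 proves the classification. Section 6 treats arbitrary convex functions of $y-x$, and classes of Monge matrices with two closure properties. Open questions are collected in Section 7.

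## 2. Subtour patching and densities

### 2.1. The patching graph

The *patching graph* $G$ has one vertex for each subtour (cycle) of $\sigma$. Its edge set is $E=\{1,\dots,n-1\}$. Edge $a$ stands for the transposition $(a,a+1)$ and joins the subtours containing the cities $a$ and $a+1$. We keep loops and parallel edges. The graph $G$ is connected.

**Proposition 2.1** (Gilmore and Gomory, 1964; Burdyuk and Trofimov, 1976). *If $\psi$ is the product, in any order, of the transpositions in a spanning tree of $G$, then $\sigma\circ\psi$ is a tour. Some optimal tour has this form.*

### 2.2. The cost of a patching

The *densities* of $M$ are the nonnegative numbers

$$d_{ab}=m_{a,b+1}+m_{a+1,b}-m_{ab}-m_{a+1,b+1}\qquad(a,b\in E).$$

For a permutation $\psi$, put

$$N_{ab}(\psi)=\min\{a,b\}-|\{i\le a:\psi(i)\le b\}|=
\begin{cases}|\{i\le a:\psi(i)>b\}|&\text{if } a\le b,\\ |\{i>a:\psi(i)\le b\}|&\text{if } a\ge b.\end{cases}$$

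The standard representation $m_{ij}=m_{in}+m_{nj}-m_{nn}-\sum_{a\ge i,\,b\ge j}d_{ab}$ gives

$$F(\sigma\circ\psi)-F(\sigma)=\sum_{a,b}d_{ab}N_{ab}(\psi). \tag{2}$$

We call this quantity the *excess* of $\sigma\circ\psi$.

A *junction* is a pair of consecutive edges $j-1,j$. The *span* of a position $(a,b)$ with $a\ne b$ is the interval of edges from $\min\{a,b\}$ to $\max\{a,b\}$. Its *sign* is $+$ if $a<b$ and $-$ if $a>b$. Given signs on the junctions, the position is *charged* if every junction in its span carries the sign of the position.

Let $\psi$ be a product of the transpositions in a set $T\subseteq E$, each used once. Give a junction $j-1,j$ inside $T$ the sign $+$ if transposition $j-1$ acts before transposition $j$, and the sign $-$ otherwise. Every choice of signs arises from some order, because an orientation of a path is acyclic.

Clearly $N_{aa}(\psi)$ is $1$ for $a\in T$ and $0$ otherwise. For $a<b$, an element travels from $\{1,\dots,a\}$ to $\{b+1,\dots,n\}$ exactly if the transpositions $a,a+1,\dots,b$ all occur and act in this order. In that case exactly one element does so. The case $a>b$ is symmetric. Hence, for $a\neq b$, the number $N_{ab}(\psi)$ is $1$ if the span of $(a,b)$ lies in $T$ and $(a,b)$ is charged, and it is $0$ otherwise.

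For an interval $[i,j]$ of edges, let the *penalty* $\pi[i,j]$ be the minimum, over all choices of signs, of the total density of the charged positions with span in $[i,j]$. Empty intervals have penalty zero. The *branches* of a set $S\subseteq E$ are its maximal intervals, and $\pi(S)$ is the sum of their penalties. Restricting the signs shows that

$$\pi(S)\le\pi(S')\qquad\text{whenever } S\subseteq S'. \tag{3}$$

Write $d(T)=\sum_{a\in T}d_{aa}$. By Proposition 2.1, the minimum excess of a tour is

$$\mathrm{OPT}=\min\{d(T)+\pi(T): T\text{ is a spanning tree of } G\}. \tag{4}$$

This is the minimum spanning tree problem with branches of Burkard et al. (1999), whose branch weight $w_{ij}$ equals $d([i,j])+\pi[i,j]$.

A maximal run of equal signs from edge $a$ to edge $b$ costs the sum of the densities above, respectively below, the diagonal of $[a,b]^2$. Dynamic programming over these runs therefore yields all penalties, together with optimal signs, in $O(n^3)$ operations.

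### 2.3. Twists

A *twist* of $M$ is a pair of positions $(a,b)$ and $(a',b')$, both of positive density, with $a<a'$ and $b>b'$. A twist *precedes* another if both its row indices are smaller than both row indices of the other, and the same holds for the column indices. The *twist number* $\tau(M)$ is the maximum length of a sequence of twists in which each precedes the next. Equivalently, it is the largest $k$ such that the positive densities contain the permutation pattern $2,1,4,3,\dots,2k,2k-1$. It does not depend on $\sigma$.

For a Gilmore–Gomory cost function, a rectangle has positive mass only if its interior meets the line $y=x$. The resulting matrices therefore have twist number zero.

## 3. An algorithm for matrices with few twists

In this section $M$ has integer entries of absolute value at most $W$, where $W\ge 1$. We first show that all penalties can be controlled by excluding a few edges.

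**Lemma 3.1.** *In $O(n^3)$ operations one can find a set $P\subseteq E$ with $|P|\le\tau(M)$ that meets every interval of positive penalty.*

**Proof:** Let $\pi[i,j]>0$, and consider the off-diagonal positions of positive density with span in $[i,j]$. Two of them with opposite signs must share a junction. Otherwise we could give each junction the sign opposite to that of all such positions containing it, and none of them would be charged.

If the shared junction is $l-1,l$, the two positions $(a,b)$ and $(a',b')$ satisfy $a<l\le b$ and $b'<l\le a'$. They form a twist with all indices in $[i,j]$. Hence there are at most $\tau(M)$ pairwise disjoint intervals of positive penalty.

Now repeatedly choose an interval of positive penalty with smallest right end, put this end into $P$, and discard all intervals containing it. The chosen intervals are pairwise disjoint. □

Put $k=|P|$.

**Lemma 3.2.** *The value $\mathrm{OPT}$ is the minimum of $d(T)+\pi(E\setminus X)$ over all sets $X\subseteq E$ with $|X|\le 2k$ and all spanning trees $T$ disjoint from $X$. The tree of any minimizing pair is optimal in* (4).

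**Proof:** By (3), every pair has value at least $d(T)+\pi(T)$. Conversely, let $T$ be optimal in (4). Let $X$ consist of $P\setminus T$ and of the edges immediately before and after each branch of $T$ that meets $P$. Then $X\cap T=\emptyset$ and $|X|\le2k$. A branch of $E\setminus X$ that meets $P$ is a branch of $T$, and all other branches have penalty zero. So $\pi(E\setminus X)\le\pi(T)$. □

Trying all sets $X$ takes $n^{O(k)}$ operations. In Section 5, however, $k$ may be of order $\log U$, and we need a running time that is single exponential in $k$.

Define the pairwise distinct edge weights $\omega(a)=n^2d_{aa}+a$. Since $\sum_{a\in E}a<n^2$, it suffices to minimize $\omega(T)+n^2\pi(E\setminus X)$. Let $T_0$ be the minimum spanning tree for $\omega$, and let $K=E\setminus T_0$.

Orient $G$ arbitrarily and let $A\in\{0,\pm1\}^{K\times E}$ be the matrix of fundamental cycles of $T_0$. Its columns in $K$ form an identity matrix. A set of columns is a basis exactly if it is the complement of a spanning tree, see Oxley (2011). For $X\subseteq E$, put

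$$\nu(X)=\min\{\omega(R):R\subseteq K,\ |R|=|X|,\ \det A[R,X]\ne0\},$$

where $\min\emptyset=\infty$ and $\nu(\emptyset)=0$.

**Lemma 3.3.** *The minimum $\omega$-weight of a spanning tree disjoint from $X$ is $\omega(T_0)-\omega(X)+\nu(X)$.*

**Proof:** The columns in $K\setminus R$ are unit vectors. So $\det A[R,X]\ne0$ holds exactly if these columns together with those of $X$ form a basis. This means that $X\subseteq T_0\cup R$ and that $(T_0\cup R)\setminus X$ is a spanning tree. The weight of this tree is $\omega(T_0)+\omega(R)-\omega(X)$.

The lightest spanning tree $T$ disjoint from $X$, if there is one, contains $T_0\setminus X$, since each edge of $T_0$ is the lightest edge of some cut. Hence $T$ has the above form, with $R=(T\cup X)\setminus T_0$. □

The next lemma lets us discard partial solutions. It uses the method of representative families (Lovász, 1977; Fomin et al., 2016) in a valuated matroid (Dress and Wenzel, 1992). A version for valuated matroids given by polynomial matrices, with a running time polynomial in the weights, appears in the preprint *Parameterized tractability of Euclidean $k$-Steiner tree* (2026). The row elimination in our proof also gives a bound that is independent of the weights.

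**Lemma 3.4.** *Let $1\le p\le r\le|K|$ and $q=2^r+1$. Let $X_1,\dots,X_q$ be $p$-subsets of $E$ with integer costs $\kappa_1,\dots,\kappa_q$ of absolute value $(nW)^{O(1)}$. One can find an index $l$ such that*

$$\kappa_l+\nu(X_l\cup Y)\ \ge\ \min_{i\ne l}\,\bigl(\kappa_i+\nu(X_i\cup Y)\bigr) \tag{5}$$

*for every $(r-p)$-set $Y\subseteq E$ disjoint from all $X_i$. This can be done in $g_0(r)\,n$ arithmetic operations for some function $g_0$, and also in time $2^{O(r)}(nW)^{O(1)}$.*

**Proof:** Put $Z=X_1\cup\dots\cup X_q$ and order the rows of $A$ by increasing $\omega$. Whenever a row agrees on $Z$ with a linear combination of earlier rows, subtract that combination from it. In the resulting matrix $A'$, at most $|Z|\le rq$ rows are nonzero on $Z$, and these rows are unchanged.

Let $X$ be an $r$-set with $\nu(X)<\infty$. Each initial segment of rows spans the same space in $A'[K,X]$ as in $A[K,X]$. So the greedy algorithm picks the same row basis in both matrices. Because the weights are distinct, this is the unique lightest row basis, and its weight is $\nu(X)$.

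Let $Q=(e^i)_{0\le i<r,\ e\in K}$ be the Vandermonde matrix on the edge numbers in $K$. All its $r\times r$ minors are nonzero. With an indeterminate $t$, put

$$B=Q\cdot\operatorname{diag}\bigl(t^{\omega(e)}\bigr)_{e\in K}\cdot A'.$$

Write $B_X$ for the columns in $X$. Let $\operatorname{ord}$ denote the lowest exponent of a Laurent polynomial, with $\operatorname{ord}0=\infty$. In the Cauchy–Binet expansion of $\det B_X$, the lightest row basis contributes the only term of lowest order. If there is no row basis, all terms vanish. Thus

$$\operatorname{ord}\det B_X=\nu(X)\qquad\text{for every $r$-set } X. \tag{6}$$

Let $z_i$ be the vector of all $p\times p$ minors of $B_{X_i}$, multiplied by $t^{\kappa_i}$. These $q$ vectors have $\binom rp<q$ coordinates. So there is a nontrivial relation $\sum_i\lambda_iz_i=0$ with Laurent polynomials $\lambda_i$. Choose $l$ with $\operatorname{ord}\lambda_l$ minimal. Laplace expansion along the first $p$ columns gives

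$$\sum_i\lambda_i\,t^{\kappa_i}\det(B_{X_i}\mid B_Y)=0$$

for every $Y$. The order of term $l$ is therefore at least the minimum order of the other terms. By (6) and the choice of $l$, this implies (5).

Only the columns of $B$ in $Z$ have to be computed. Finding the rows of $A'$ that are nonzero on $Z$ takes $O(n|Z|^2)$ operations. Each entry of $B_Z$ has at most $rq$ terms. By Cramer's rule, the nonzero $\lambda_i$ can be taken to be signed minors of the matrix $(z_1,\dots,z_q)$. If polynomials are stored as lists of terms, the number of remaining operations thus depends only on $r$. This is the first bound.

For the second bound, store the polynomials as coefficient arrays. The matrix $(z_1,\dots,z_q)$ has at most $q$ rows and columns, exponents of absolute value $(nW)^{O(1)}$, and integer coefficients of length polynomial in $n$. Fraction-free Gaussian elimination finds a relation in time polynomial in these quantities. □

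**Theorem 3.5.** *Let $M$ be an integer $n\times n$ Monge matrix with twist number $\tau$ and entries bounded in absolute value by $W\ge1$. For every permutation $\sigma$, an optimal tour for $(M,\sigma)$ can be found deterministically*

1. *in $g(\tau)\,n^3$ arithmetic operations for some function $g$, on numbers whose length is polynomial for fixed $\tau$, and*
2. *in time $2^{O(\tau)}(nW)^{O(1)}$.*

**Proof:** We treat each size $r\le\min\{2k,|K|\}$ of $X$ separately, the case $r=0$ being trivial. For $X=\{e_1<\dots<e_p\}$ and $e_0=0$, put

$$\kappa(X)=\sum_{i=1}^p\bigl(n^2\pi[e_{i-1}+1,e_i-1]-\omega(e_i)\bigr).$$

By Lemmas 3.2 and 3.3, we have to find an $r$-set minimizing

$$\kappa(X)+n^2\pi[e_r+1,n-1]+\nu(X). \tag{7}$$

We build families $\mathcal F(p,e)$ of $p$-sets with largest element $e$. Start with $\mathcal F(0,0)=\{\emptyset\}$, and regard undefined families as empty. To obtain $\mathcal F(p,e)$, collect all sets $X\cup\{e\}$ with $X\in\mathcal F(p-1,e')$ and $e'<e$. While more than $2^r$ sets remain, apply Lemma 3.4 to $2^r+1$ of them and discard $X_l$.

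Suppose that $X$ has largest element $e$, that $Y\subseteq\{e+1,\dots,n-1\}$, and that $|X\cup Y|=r$. The value (7) of $X\cup Y$ is $\kappa(X)+\nu(X\cup Y)$ plus a term that depends only on $e$ and $Y$. By (5), a discarded initial segment of an optimal set can be replaced by one that is still present. By induction on $p$, the $p$ smallest elements of some optimal $r$-set therefore form a member of some $\mathcal F(p,e)$.

We finish with one minimum spanning tree computation for each member of each $\mathcal F(r,e)$. Lemma 3.4 is applied $O(r2^rn^2)$ times, and $r\le2\tau$. Both bounds follow. □

## 4. NP-hardness on ladders

Call an $n\times n$ Monge matrix a *ladder* if there are $\alpha\ge0$ and $\delta>0$ with

$$\alpha\le d_{aa}<\alpha+\delta/n,\qquad d_{a,a+1}\ge\delta,\qquad d_{a+1,a}\ge\delta \tag{8}$$

for all admissible $a$. In a ladder, all edges cost nearly the same, and using two consecutive edges is penalized. The TSP then resembles the spanning tree problem with conflicts, which Darmann et al. (2011) proved NP-hard when the conflicts form disjoint paths of length two. Our conflicts must follow a walk in the graph, so we give a direct reduction.

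**Theorem 4.1.** *Let $L_n$ be a ladder of order $n$ for every sufficiently large $n$. Satisfiability reduces in polynomial time to finding an optimal tour for an instance $(M,\sigma)$, where $M$ is a principal submatrix of a ladder $L_n$ of polynomial order. The reduction never inspects the entries of $L_n$.*

**Proof:** Satisfiability is NP-complete even if each variable occurs at most three times (Tovey, 1984). After removing pure literals and negating variables, each variable $x$ occurs negatively in exactly one clause $c_3$, and positively in clauses $c_1$ and $c_2$, which may coincide. We may assume that no clause is empty and that the number $s$ of variables is large.

Take a letter $o$, one letter for each clause, and two letters $p_x,q_x$ for each variable $x$. For each $x$, form the two *blocks*

$$c_1\ o\ p_x\ q_x\ o\ c_2\qquad\text{and}\qquad c_3\ o\ p_x .$$

Concatenate all blocks into a word of length $9s$. Let $\sigma$ be a permutation whose subtours are the sets of positions carrying the same letter. The vertices of $G$ are then the letters. Call the edges inside blocks *light* and the $2s-1$ edges between blocks *heavy*. A spanning tree is *good* if all its edges are light and no two are consecutive.

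*A good tree exists if and only if the formula is satisfiable.* For a variable $x$, denote the edges of its first block by $e_1,\dots,e_5$ and those of its second block by $e_6,e_7$.

Given a satisfying assignment, take $e_3,e_7$ for each true variable and $e_2,e_4$ for each false one. Join each clause to $o$ by the edge $e_1$, $e_5$ or $e_6$ of one true literal in it. This is a good tree.

Conversely, let $T$ be good, and set $x$ to false exactly if $e_6\in T$. In that case $e_7\notin T$, so two of $e_2,e_3,e_4$ are needed to connect $p_x$ and $q_x$ to $o$. They must be $e_2$ and $e_4$, and hence $e_1,e_5\notin T$. Every tree edge at a clause therefore corresponds to a true literal in that clause.

*The matrix.* Start with $L_{11s-1}$. Assign consecutive indices to the positions of each block, skipping one index between successive blocks. Obtain $M$ by deleting the skipped rows and columns. The bounds (8), with $n=11s-1$, remain valid for light edges and for pairs of consecutive light edges. For a heavy edge $a$, the density $d_{aa}$ is the sum of a $2\times2$ diagonal block of densities of the ladder. It is therefore at least $\alpha+\delta$.

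*Reading off the answer.* Let $G$ have $m$ vertices. A good tree has no penalty and yields a tour of excess less than $(m-1)\alpha+\delta$.

Now let $\sigma\circ\psi$ be any tour, and put $S=\{a:N_{aa}(\psi)\ge1\}$. For every city $i$, all edges between $i$ and $\psi(i)$ belong to $S$. So $S$ connects the subtour of $i$ with the subtour of $\sigma(\psi(i))$. It follows that $S$ contains a spanning tree. Let $T$ be any such tree.

If $a,a+1\in S$, then $N_{a,a+1}+N_{a+1,a}\ge1$. Indeed, $N_{a+1,a}=0$ and $N_{aa}\ge1$ force $\psi(a+1)\le a$. If also $N_{a,a+1}=0$, then $\psi$ preserves $\{1,\dots,a+1\}$, and so $a+1\notin S$.

By (2), each edge of $T$ contributes at least $\alpha$ to the excess. A heavy edge, or a pair of consecutive light edges, contributes a further $\delta$. Hence the excess is at least $(m-1)\alpha+\delta$ unless $T$ is good. For an optimal tour, $T$ is therefore good exactly if the formula is satisfiable. □

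**Corollary 4.2.** *Let $f$ be a Monge function. Suppose that for all large $n$ one can compute, in time polynomial in $n$, rationals $x_1<\dots<x_n$ and $y_1<\dots<y_n$ such that $(f(x_i,y_j))$ is a ladder. Then* TSP($f$) *is NP-hard. If their numerators and common denominator are polynomially bounded, it is strongly NP-hard.*

**Proof:** Delete the skipped indices, renumber, and put $u_i=x_i$ and $v_{\sigma(j)}=y_j$. □

## 5. Piecewise polynomial cost functions

Let $D$ be a product of two closed intervals of positive length, bounded or not, whose finite endpoints are rational. Take finitely many rational lines, including those that bound $D$. They divide $D$ into *vertices*, relatively open *sides* and open *cells*. We call a continuous function $f$ on $D$ *piecewise polynomial* if, for some such subdivision, it agrees on each cell with a polynomial with rational coefficients.

A *crease* is a side that is neither horizontal nor vertical and separates two cells with different polynomials. It is *rising* or *falling* according to the sign of its slope. The *upper end* of a rising crease is a vertex, or the symbol $+\infty$ if the crease is unbounded to the upper right. Its *lower end* is likewise a vertex or $-\infty$.

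A *fork* consists of two distinct rising creases with the same upper end or the same lower end. It is *parallel* if the two slopes are equal, in which case the common end is infinite. Finally, $f$ is *flat* if $f_{xy}$ vanishes identically on every cell.

**Theorem 5.1.** *Let $f$ be a continuous piecewise polynomial Monge function, as defined above.*

(a) *If $f$ is flat and has no fork, then* TSP($f$) *is solvable in polynomial time, with $O(n^3)$ arithmetic operations.*

(b) *If $f$ is flat and has a fork but no parallel fork, then* TSP($f$) *is NP-hard and solvable in pseudo-polynomial time.*

(c) *If $f$ is not flat or has a parallel fork, then* TSP($f$) *is strongly NP-hard.*

The proof takes three lemmas. Constants in this section may depend on $f$.

**Lemma 5.2.** *If $f$ is flat, then a rectangle in $D$ has positive mass exactly if its interior meets a crease.*

**Proof:** Mass is nonnegative and additive under subdivision of rectangles. The polynomial of each cell has the form $p(x)+q(y)$, and such a polynomial gives mass zero to every rectangle.

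Suppose that the interior meets no crease. Cut the rectangle along the horizontal and vertical lines of the subdivision. On each part, $f$ agrees with a single polynomial. So the mass is zero.

Now suppose that the interior meets a crease on the line $y=\ell(x)$. The difference of the two adjacent polynomials vanishes on this line. It therefore has the form $q(y)-q(\ell(x))$ with $q$ nonconstant. Inside the given rectangle, choose a small rectangle that lies in the closures of the two adjacent cells and has a diagonal on the crease. We may choose its ordinates $y',y''$ so that $q(y')\ne q(y'')$. Exactly one of its corners lies strictly above the crease, so its mass is $\pm(q(y'')-q(y'))\ne0$. Hence the given rectangle has positive mass. □

**Lemma 5.3.** *Let $f$ be flat, and let $M$ be the Monge matrix of an instance of* TSP($f$). *If $f$ has no fork, then $\tau(M)=O(1)$. If $f$ has no parallel fork, then $\tau(M)=O(\log U)$.*

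**Proof:** The densities of $M$ are the masses of the rectangles in the grid formed by the input coordinates. Consider a sequence of twists, each preceding the next. By Lemma 5.2, we can choose a point on a crease in the interior of each rectangle involved. In each twist, the first point lies strictly to the upper left of the second. Both lie strictly to the lower left of the points of all later twists.

A falling crease therefore contains points of at most one twist, and a rising crease cannot contain both points of a twist. So it suffices to fix distinct rising creases $e$ and $e'$, and to bound the number $s$ of twists with first point on $e$ and second point on $e'$. We may assume $s\ge4$.

Let $y=\ell(x)$ and $y=\ell'(x)$ be the lines of $e$ and $e'$. Denote the points by $(\xi_i,\ell(\xi_i))$ and $(\eta_i,\ell'(\eta_i))$ for $1\le i\le s$. Then

$$\xi_i<\eta_i<\xi_{i+1}\qquad\text{and}\qquad \ell'(\eta_i)<\ell(\xi_i)<\ell'(\eta_{i+1}).$$

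For the increasing affine map $\theta=(\ell')^{-1}\circ\ell$, this gives

$$\xi_i<\eta_i<\theta(\xi_i)<\eta_{i+1}<\xi_{i+2}, \tag{9}$$

as far as the indices are defined.

Suppose first that $e$ and $e'$ do not form a fork. Let $\Omega$ be the open interval of all $x$ that are abscissae of points on both creases and satisfy $\theta(x)>x$. It contains $\xi_2,\dots,\xi_s$.

If $\Omega$ were unbounded, the creases would share an infinite end. If $\theta$ fixed an endpoint of $\Omega$, the two lines would cross there in a vertex, and this vertex would be the upper end of both creases or the lower end of both. Hence the closure of $\Omega$ is compact, and $\theta(x)-x$ is bounded below on it by a positive constant. By (9), $s=O(1)$.

Suppose next that $e$ and $e'$ form a fork that is not parallel. Then $\theta$ has slope $\lambda\ne1$ and a rational fixed point $x^*$. Since $\theta(\xi_i)>\xi_i$, all $\xi_i$ lie strictly on one side of $x^*$. By (9),

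$$\xi_{i+2}-x^*>\lambda(\xi_i-x^*)>0\ \text{ if }\lambda>1,\qquad 0<x^*-\xi_{i+2}<\lambda(x^*-\xi_i)\ \text{ if }\lambda<1 .$$

There is an input coordinate between $\xi_1$ and $\xi_2$, and another between $\xi_{s-1}$ and $\xi_s$. Their distances from $x^*$ differ by a factor of at least $\max\{\lambda,1/\lambda\}^{\lfloor(s-3)/2\rfloor}$. Both distances are nonzero, so they lie between $1/(cU)$ and $cU$ for a constant $c$. Hence $s=O(\log U)$. □

**Lemma 5.4.** *Let $f$ be flat. If $f$ has a fork, then* TSP($f$) *is NP-hard. If $f$ has a parallel fork, then* TSP($f$) *is strongly NP-hard.*

**Proof:** Passing to $f(-x,-y)$ if necessary, we may assume that the fork has a common upper end $z$. Close to $z$ (for large $x$, if $z=+\infty$), the rising creases with upper end $z$ are ordered vertically. Choose two consecutive ones, $e$ above $e'$, on the lines $y=\ell(x)$ and $y=\ell'(x)$. If the given fork is parallel, we can choose $e$ and $e'$ parallel as well.

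A side that runs between $e$ and $e'$ arbitrarily close to $z$ has positive slope and upper end $z$. So, sufficiently close to $z$, no crease meets the open region between $e$ and $e'$. Fix a rational point $(x_1,y_1)$ in this region, sufficiently close to $z$, and define

$$y_{i+1}=\ell(x_i),\qquad x_{i+1}=(\ell')^{-1}(y_i).$$

If $\ell'(x_i)<y_i<\ell(x_i)$, then $x_{i+1}>x_i$ and

$$\ell'(x_{i+1})=y_i<y_{i+1}=\ell(x_i)<\ell(x_{i+1}).$$

Thus both sequences increase, and all points $(x_i,y_i)$ stay in the region.

The interior of $[x_i,x_{i+1}]\times[y_i,y_{i+1}]$ lies strictly between $e$ and $e'$. The rectangle $[x_i,x_{i+1}]\times[y_{i+1},y_{i+2}]$ has a diagonal on $e$, and $[x_{i+1},x_{i+2}]\times[y_i,y_{i+1}]$ has a diagonal on $e'$. By Lemma 5.2, the matrix $(f(x_i,y_j))$ is a ladder with $\alpha=0$.

For the first $n$ points, the numerators and the common denominator are $2^{O(n)}$. If $e$ and $e'$ are parallel, then $x_{i+2}-x_i$ and $y_{i+2}-y_i$ are rational constants, and the bound is $O(n)$. Corollary 4.2 gives both claims. □

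**Proof of Theorem 5.1:** After clearing denominators, $M$ has integer entries bounded by $W=U^{O(1)}$. Part (a) follows from Lemma 5.3 and Theorem 3.5(1).

In case (b), Lemma 5.3 and Theorem 3.5(2) give the running time $2^{O(\log U)}(nU)^{O(1)}=(nU)^{O(1)}$. Lemma 5.4 gives the hardness in (b), and also in (c) when $f$ is flat.

If $f$ is not flat, some cell contains a rational point $(x_0,y_0)$ with $f_{xy}(x_0,y_0)\neq0$. Since $f$ is Monge, $\rho=-f_{xy}(x_0,y_0)$ is positive. Put $x_i=x_0+i/n^3$ and $y_i=y_0+i/n^3$. For large $n$, this grid lies in the cell. Every density of $(f(x_i,y_j))$ is the integral of $-f_{xy}$ over a grid square, and so equals $n^{-6}(\rho+O(n^{-2}))$. Hence (8) holds for large $n$, with both $\alpha$ and $\delta$ equal to the smallest density. Corollary 4.2 gives strong NP-hardness. □

## 6. Convex costs and closed classes

For convex functions of $y-x$, no regularity assumption is needed. If a convex function $h$ is affine on each side of some point, then $h(y-x)$ is a Gilmore–Gomory cost function, up to a shift of $y$ and an additive constant. All other convex functions are hard.

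**Theorem 6.1.** *Let $h:\mathbb R\to\mathbb R$ be convex, and let $f(x,y)=h(y-x)$ on $\mathbb R^2$. Unless $h$ is affine on each side of some point,* TSP($f$) *is strongly NP-hard.*

**Proof:** By assumption, there are two points $s<s'$ such that $h$ is not affine in any neighbourhood of either. Fix rationals $c\in(s,s')$ and $\varepsilon>s'-s$. Put $x_i=i\varepsilon$ and $y_j=c+j\varepsilon$. The densities of $(f(x_i,y_j))$ are

$$d_{ab}=h(z+\varepsilon)+h(z-\varepsilon)-2h(z),\qquad z=c+(b-a)\varepsilon .$$

They depend only on $b-a$, and they are positive unless $h$ is affine on $[z-\varepsilon,z+\varepsilon]$. This interval contains $s'$ in its interior for $b=a+1$, and contains $s$ in its interior for $b=a-1$. So the matrix is a ladder, and Corollary 4.2 applies. □

In particular, the costs $|u_i-v_j|^p$ are strongly NP-hard for every fixed $p>1$. Two cases of the theorem were essentially known. The function $h(z)=z^2$ gives product matrices up to row and column constants (Sarvanov, 1980). The function $h(z)=\max\{|z|-1,0\}$ expresses a bottleneck constraint and is closely related to the result of Vairaktarakis (2003).

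Our last result shows that bounded twist number is the exact condition for tractability in a broad family of matrix classes. Call a class $\mathcal M$ of square integer Monge matrices *closed* if, together with any $M$, it contains

- every square submatrix of $M$, and
- every integer Monge matrix of the same order whose densities vanish wherever those of $M$ do.

The second condition says that membership only requires certain inequalities (1) to be tight. For each $k$, the matrices with twist number at most $k$ form a closed class.

**Theorem 6.2.** *Let $\mathcal M$ be closed. The TSP on the instances $(M,\sigma)$ with $M\in\mathcal M$ is solvable in polynomial time if $\tau$ is bounded on $\mathcal M$, and is strongly NP-hard otherwise.*

**Proof:** The first claim is Theorem 3.5. For the second, let $M\in\mathcal M$ have $n$ twists, each preceding the next. Write the $i$th twist as $(a_i,b_i),(a_i',b_i')$ with $a_i<a_i'$ and $b_i>b_i'$.

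Take the submatrix with rows $a_1',\dots,a_n'$ and columns $b_1,\dots,b_n$. Its density at $(i,j)$ is the sum of all $d_{ab}$ with $a_i'\le a<a_{i+1}'$ and $b_j\le b<b_{j+1}$. At $(i,i+1)$ this sum includes the position $(a_{i+1},b_{i+1})$. At $(i+1,i)$ it includes $(a_{i+1}',b_{i+1}')$. So both densities are positive.

Therefore $\mathcal M$ contains the $n\times n$ matrix $(\max\{|i-j|-1,0\})$, whose densities are $1$ next to the diagonal and $0$ elsewhere. This matrix is a ladder with entries at most $n$, and its principal submatrices belong to $\mathcal M$. Theorem 4.1 completes the proof. □

## 7. Discussion

The Gilmore–Gomory case is the lowest level of a hierarchy of permuted Monge matrices, graded by the twist number. Every fixed level is solvable with $O(n^3)$ operations, whatever the patching graph. Unless P = NP, this hierarchy contains every tractable closed class and the matrices of every tractable function considered in Section 5. The weakly NP-hard cases have a geometric cause: a nonparallel fork contains arbitrarily long ladders, but each further step costs a constant number of additional bits.

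Two questions remain open. First, can the two bounds of Theorem 3.5 be merged into a running time $2^{O(\tau)}(n+\log W)^{O(1)}$? Second, what happens for curved creases? A test case is $|y-x|+|y-x^2|$ on $[0,\frac12]^2$. There the construction of Lemma 5.4, run towards the origin, needs exponentially many bits and so gives no polynomial reduction.
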